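# A short proof of the completely positive representation of mixed-binary quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Burer proved that a feasible quadratic program in nonnegative continuous and binary variables is equivalent to a linear program over the completely positive cone, provided that its linear constraints keep the binary variables in $[0,1]$. We give a short, self-contained proof under the same assumptions, covering both optimal values and optimal solutions. The proof consists of one lexicographic inequality for three quadratic forms, summed once. Neither the feasible set nor the objective needs to be bounded.

**Mathematics Subject Classification** 90C20 · 90C25 · 90C26

## 1 Introduction

Many nonconvex problems have exact convex formulations over the cone of completely positive matrices. Bomze et al. [3] found one for quadratic optimization over the simplex, and Burer [5, Theorem 2.6] found one for linearly constrained quadratic programs with binary and continuous variables. Burer's theorem has since been extended and reproved several times [1,2,7,10]. There are also alternative proofs of special cases [6,11].

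The original proof and the geometric proof of Kim, Kojima and Toh [7] both begin by determining the feasible set of the convex problem. They pass the constraints, one group after another, from a feasible matrix to its rank-1 terms. They then split the feasible set into a convex hull and a recession part, and finally optimize over each part.

Is a description of the feasible set needed at all? In Sect. 2, we prove the theorem, under Burer's assumptions, without one. We list the violation of the equations, the violation of the binary conditions, and the optimality gap in a single vector, and we check that this vector is lexicographically nonnegative on the orthant. One summation gives the optimal value, and its equality case gives the optimal solutions. In Sect. 3, we recover the description of the feasible set as a corollary and treat complementarity constraints on bounded variables. Sect. 4 credits the ingredients and compares the proof with earlier ones, and Sect. 5 concludes.

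### 1.1 Notation and the lexicographic order

The cone $\mathcal C_q^*$ of *completely positive* matrices consists of the finite sums of matrices $yy^T$ with $y\in\mathbb R^q_+$. We write $M\bullet N:=\operatorname{trace}(M^TN)$. For a minimization problem, $\operatorname{Feas}(\cdot)$ is its feasible set and $\operatorname{opt}(\cdot)$ is its infimum.

A vector $u$ is *lexicographically nonnegative*, written $u\ge_{\rm lex}0$, if it is zero or its first nonzero entry is positive. We use one property of this order:

> $(*)$ A finite sum of lexicographically nonnegative vectors is lexicographically nonnegative, and it is zero only if every summand is zero.

Indeed, if the summands are not all zero, consider the first position at which any of them is nonzero. All of them are nonnegative there, and at least one is positive.

## 2 The representation and its proof

Let $Q\in\mathbb R^{n\times n}$, $c\in\mathbb R^n$, $b\in\mathbb R^m$ and $B\subseteq\{1,\dots,n\}$, and let $A\in\mathbb R^{m\times n}$ have rows $a_1^T,\dots,a_m^T$. Put
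$$
f(x):=x^TQx+2c^Tx,\qquad L:=\{x\ge 0: Ax=b\}.
$$
The quadratic program is
$$
\min\ \{f(x)\ :\ x\in L,\ \ x_j\in\{0,1\}\ \ \forall j\in B\}. \tag{$P$}
$$
As in [5], we assume throughout that $\operatorname{Feas}(P)\neq\emptyset$ and that
$$
0\le x_j\le 1\quad\text{for all } x\in L \text{ and } j\in B. \tag{1}
$$
Condition (1) is Burer's *key assumption*. It can always be arranged by adding slack variables. The completely positive program is
$$
\begin{aligned}
\min\quad & Q\bullet X+2c^Tx\\
\text{s.t.}\quad & a_i^Tx=b_i,\quad a_i^TXa_i=b_i^2 && \forall i=1,\dots,m\\
& x_j=X_{jj} && \forall j\in B\\
& \begin{pmatrix}1&x^T\\ x&X\end{pmatrix}\in\mathcal C^*_{1+n}.
\end{aligned}\tag{$C$}
$$

The following lemma concerns $(P)$ alone.

**Lemma 2.1** *Suppose that $\gamma:=\operatorname{opt}(P)$ is finite. Then, for all $t\in\mathbb R_+$ and $z\in\mathbb R^n_+$,*
$$
\Phi(t,z):=\Big(\ \|Az-tb\|^2,\ \ \sum_{j\in B}z_j(t-z_j),\ \ z^TQz+2t\,c^Tz-\gamma t^2\ \Big)\ \ge_{\rm lex}\ 0 .
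$$
*If $\Phi(t,z)=0$ and $t>0$, then $z/t$ is optimal for $(P)$.*

*Proof* If $Az\ne tb$, the first entry is positive. So assume $Az=tb$, which makes the first entry zero.

If $t>0$, then $v:=z/t\in L$ and
$$
\Phi(t,z)=t^2\Big(0,\ \sum_{j\in B}v_j(1-v_j),\ f(v)-\gamma\Big).
$$
By (1), the second entry is nonnegative, and it vanishes only if $v\in\operatorname{Feas}(P)$. In that case the third entry is nonnegative, and it vanishes only if $v$ is optimal.

If $t=0$, take any $w\in\operatorname{Feas}(P)$. The ray $\{w+sz:s\ge0\}$ lies in $L$, so (1) forces $z_j=0$ for $j\in B$. Hence the second entry is zero and the ray lies in $\operatorname{Feas}(P)$. The third entry, $z^TQz$, is the coefficient of $s^2$ in $f(w+sz)$. It is nonnegative because $f(w+sz)\ge\gamma$ for all $s\ge0$. □

Burer's theorem follows by adding up instances of this inequality.

**Theorem 2.2** (Burer [5, Theorem 2.6]) *Suppose that $(P)$ is feasible and that (1) holds. Then:*

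(i) $\operatorname{opt}(C)=\operatorname{opt}(P)$;

(ii) *for every optimal solution $(x,X)$ of $(C)$, the vector $x$ is a convex combination of optimal solutions of $(P)$.*

*Proof* If $v\in\operatorname{Feas}(P)$, then $(v,vv^T)$ is feasible for $(C)$ with value $f(v)$. So $\operatorname{opt}(C)\le\operatorname{opt}(P)=:\gamma$. If $\gamma=-\infty$, then (i) holds and (ii) is vacuous.

Let $\gamma$ be finite, and let $(x,X)\in\operatorname{Feas}(C)$. Complete positivity provides finitely many $(t_k,z^k)\ge0$ with
$$
1=\sum_k t_k^2,\qquad x=\sum_k t_kz^k,\qquad X=\sum_k z^k(z^k)^T. \tag{2}
$$
By (2) and the equations of $(C)$,
$$
\begin{aligned}
\sum_k\Phi(t_k,z^k)
&=\Big(\sum_{i=1}^m\big(a_i^TXa_i-2b_i\,a_i^Tx+b_i^2\big),\ \sum_{j\in B}(x_j-X_{jj}),\ Q\bullet X+2c^Tx-\gamma\Big)\\
&=\big(0,\ 0,\ Q\bullet X+2c^Tx-\gamma\big).
\end{aligned}\tag{3}
$$
Lemma 2.1 and $(*)$ give $Q\bullet X+2c^Tx\ge\gamma$, which proves (i).

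If $(x,X)$ is optimal, the sum (3) is zero. By $(*)$, every summand is zero, so by the lemma $z^k/t_k$ is optimal for $(P)$ whenever $t_k>0$. By (2), $x=\sum_{k:\,t_k>0}t_k^2\,(z^k/t_k)$ is a convex combination of these points, which proves (ii). □

This completes the proof of the main result. Nothing below is needed for it.

## 3 A consequence and an extension

The results of this section are also due to Burer. We include them to show that the shorter route still reaches them.

### 3.1 Recovering the feasible set

**Corollary 3.1** ([5, Proposition 2.1]) *Under the assumptions of Theorem 2.2, $(x,X)\in\operatorname{Feas}(C)$ if and only if $(x,X)$ is a convex combination of pairs $(v,vv^T)$ with $v\in\operatorname{Feas}(P)$, plus a finite sum of pairs $(0,dd^T)$ with $d\ge0$ and $Ad=0$.*

*Proof* The statement does not involve the objective, so take $Q=0$ and $c=0$. Then the sum (3) is zero for every feasible $(x,X)$, and hence so is each summand. Thus $z^k/t_k\in\operatorname{Feas}(P)$ if $t_k>0$, and $Az^k=0$ if $t_k=0$. So (2) is a representation of the required kind.

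Conversely, a pair of the stated form satisfies the conic constraint of $(C)$. It also satisfies the equations, because each $d$ has $Ad=0$ and, as in the proof of Lemma 2.1, $d_j=0$ for $j\in B$. □

### 3.2 Adding complementarity constraints

Let $E$ be a set of index pairs. Form $(P^c)$ by adding the constraint $\sum_{(j,l)\in E}x_jx_l=0$ to $(P)$. Form $(C^c)$ by adding $\sum_{(j,l)\in E}X_{jl}=0$ to $(C)$.

**Theorem 3.2** (cf. [5, Theorem 3.2]) *Suppose that $(P^c)$ is feasible, that (1) holds, and that every variable whose index occurs in $E$ is bounded on $L$. Then both conclusions of Theorem 2.2 hold for $(P^c)$ and $(C^c)$.*

*Proof* We repeat Sect. 2 with $\gamma:=\operatorname{opt}(P^c)$ and with $\sum_{(j,l)\in E}z_jz_l$ added to the second entry of $\Phi$.

Suppose $Az=tb$. If $t>0$, the second entry is still a sum of nonnegative terms, and it vanishes only if $z/t\in\operatorname{Feas}(P^c)$. If $t=0$, take $w\in\operatorname{Feas}(P^c)$. Boundedness along the ray $w+sz$ forces $z_j=0$ for every $j$ that lies in $B$ or occurs in $E$. So the second entry is zero, the ray lies in $\operatorname{Feas}(P^c)$, and $z^TQz\ge0$ as before. Thus the lemma holds for $(P^c)$.

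The second entry of (3) gains the term $\sum_{(j,l)\in E}X_{jl}$, which is zero. The rest of the proof is unchanged. □

## 4 Earlier proofs: summary and comparison

### 4.1 The original proof

Burer [5] starts from the decomposition (2). He uses the equality case of the Cauchy–Schwarz inequality to pass the linear equations to the rank-1 terms (his Lemma 2.2). A second argument passes the binary conditions to them (his Lemma 2.3). Together with a computation of the recession cone of the lifted feasible set, this gives our Corollary 3.1. He then shows that the objective is nonnegative on the recession part when $\operatorname{opt}(P)$ is finite (his Lemma 2.7), deduces (i), and returns to the decomposition for (ii).

We have taken from [5] the use of (2), the weights $t_k^2$, and the ray argument for $t=0$.

### 4.2 Hierarchies of copositivity and faces

The closest earlier work is that of Arima, Kim and Kojima [1] and of Kim, Kojima and Toh [7]. The *hierarchy of copositivity* of [1] asks that each constraint form be nonnegative at the points of the orthant where the preceding forms vanish. In our terms, the vector of constraint forms is lexicographically nonnegative. Related conditions appear in [2,10].

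The homogeneous forms from which $\Phi$ is built appear in [7, Sect. 2.2]. The aggregation of the linear equations into one constraint is also studied by Lieder [8].

The proof in [7] shows that the constraints cut out a chain of faces of $\mathcal C^*_{1+n}$ (their Lemma 2.1). It shows next that a face is the convex hull of the rank-1 generators it contains (Lemma 3.4). It then splits the convexified problem into a normalized part and a recession part (Lemma 3.1 and Theorem 3.2), and verifies the hypotheses for Burer's problem (Sect. 6.1). The objective stays outside the hierarchy and is governed by a separate condition. This framework is more general than Theorem 2.2, since it also covers polynomial problems.

### 4.3 Convex envelopes and duality

Yıldırım [11] proves exactness for $B=\emptyset$ through convex envelopes, using [5, Lemma 2.2]. Cifuentes, Dey and Xu [6] prove (i) when $L$ is bounded or $Q$ is positive semidefinite, by constructing nearly optimal solutions of the copositive dual.

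An example from [6] shows that the lexicographic order in Lemma 2.1 cannot be replaced by real multipliers. For $\min\{x_1^2-x_2^2: x_1-x_2=0,\ x\ge0\}$ we have $\gamma=0$. At $t=0$ and $z=(1,1+\varepsilon)$,
$$
\mu_1\Phi_1+\mu_2\Phi_2+\Phi_3=-2\varepsilon+(\mu_1-1)\varepsilon^2 .
$$
For any fixed $\mu_1$ and $\mu_2$, this is negative when $\varepsilon>0$ is small.

Replacing a single dual certificate by an ordered sequence is the idea of facial reduction, due to Borwein and Wolkowicz [4]. In the terminology of Liu and Pataki [9], the three matrices of $\Phi$ form an element of the order-3 facial reduction cone of $\mathcal C^*_{1+n}$. Our deduction of (i) is an instance of weak duality for such sequences. No result of that theory is used in Sect. 2.

### 4.4 Comparison

The individual sign observations in Lemma 2.1 are all known. What we have not seen elsewhere is a proof of Burer's theorem that makes the shifted objective $f-\gamma$ the last level of the hierarchy and sums all levels at once. This removes the following steps.

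- **The transfer of constraints to the rank-1 terms.** The proof of (i) never has to show that the terms of (2) are feasible. The Cauchy–Schwarz and binary lemmas of [5], and the face lemmas of [7], give way to the one-line fact $(*)$.
- **The description of the lifted feasible set.** No convex hull, face or recession cone of a set of matrices is computed. Corollary 3.1, on which the original proof rests, becomes a by-product.
- **The separate optimization over two parts.** The case $t=0$ of the lemma deals with unbounded directions, and all terms then enter the same sum. Both (i) and (ii) are read off from that sum.

The case $t=0$ is the only place where a limit is taken, and its conclusion is part of the content of the theorem. Indeed, if $w\in\operatorname{Feas}(P)$, $z\ge0$ and $Az=0$, then $(w,\,ww^T+szz^T)$ is feasible for $(C)$ for every $s\ge0$. So (i) itself implies $z^TQz\ge0$ when $\operatorname{opt}(P)$ is finite.

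## 5 Conclusion

For feasible problems satisfying the key assumption, Burer's representation is the sum of finitely many instances of one lexicographic inequality. The proof of (i) uses complete positivity only to extend that inequality from rank-1 matrices to the whole cone. Any larger cone on which the inequality remains valid therefore gives the same optimal value. It would be interesting to identify classes of problems for which this can be checked directly on a tractable cone, such as the doubly nonnegative matrices.
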